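# On the limit of Best-Wins Parallel Simulated Annealing in a Gaussian landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the low temperature limit of the Parallel Chain (PC) algorithm with Best-Wins selection on a large $d$-dimensional torus. The proposals are nearest neighbor steps, and the energies are independent Gaussian variables, possibly rounded to a grid. For any number $p\ge2$ of processors and any fixed chain length $L\ge 2$, the limit misses the minimal energy by a constant factor in every dimension $d\ge2$, with probability tending to one. For $d=2$ it attains only a vanishing fraction of the minimal energy. For $d\geq 3$ it attains more than half, provided that the energies are rounded and the level set $\{U=0\}$ percolates. In the latter case, for $L=2$ and $p\to\infty$, the fraction converges to the inverse square root of the vertex extremal length of $\mathbb Z^d$, which gives $0.87\ldots$ for $d=3$.

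**Keywords: Simulated Annealing, Random landscape, Matrix-Tree Theorem, Extremal length, Percolation**

## 1 Introduction and Results

Let $X=(\mathbb Z/n\mathbb Z)^d$ with $d\ge2$, and let $U:X\to\mathbb R$ be the function to be minimized. The Metropolis kernel at inverse temperature $\beta>0$ proposes one of the $2d$ neighbors $y$ of the current state $x$ uniformly, and accepts it with probability $\exp(-\beta(U(y)-U(x))^+)$. In one round of the PC algorithm, $p$ processors start from a common state and independently make $L$ Metropolis steps. Under the Best-Wins strategy the next round starts from an endpoint of lowest energy, ties being broken uniformly.

For non-constant $U$ this defines an irreducible kernel $Q_\beta$ with stationary measure $\mu_\beta$. We write
$$X_*:=\{x\in X\mid \lim_{\beta\to\infty}\mu_\beta(x)>0\},$$
and put $X_*=X$ if $U$ is constant. The inhomogeneous algorithm concentrates on the same set under sufficiently slow logarithmic cooling, see [T96], [C99].

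If $p=1$ or $L=1$, then $X_*$ is the set $X_{\min}$ of global minima. Meise [M98] constructed landscapes on which Best-Wins has a different limit. He also proved that $X_*\subseteq X_{\min}$ if $p$ is large and a global minimum can be reached cheaply from every state within one round. His counterexamples are built by hand, which suggests the following question. *Does Best-Wins fail on a typical landscape, and if so, by how much?*

Let $(\xi_x)_{x\in X}$ be independent standard Gaussian variables, and fix a mesh $\Delta\ge0$. For $\Delta=0$ let $U(x)=\xi_x$. For $\Delta>0$ let $U(x)$ be the multiple of $\Delta$ nearest to $\xi_x$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Put
$$\sigma:=\sqrt{2\ln|X|},\qquad \rho(x):=-U(x)/\sigma .$$
Since $\min U/\sigma\to-1$ in probability, $\rho(x)$ is the fraction of the minimal energy attained at $x$. A global minimum has $\rho\to1$, and a state chosen blindly has $\rho\to0$.

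**Theorem 1.1** *Arbitrary mesh. Fix $d\ge2$, $\Delta\ge0$ and $L\ge2$, and let $p=p(n)\ge2$ be any sequence.*

*a) There is $c=c(d,L)>0$ such that w.h.p. $\rho(x)\le1-c$ for all $x\in X_*$.*

*b) If $d=2$, then $\max_{x\in X_*}|\rho(x)|\to0$ in probability.*

Thus in the plane one processor finds the optimum, while two processors are, to leading order, no better than a blind guess. To treat higher dimensions we assume

$H$: $\quad\Delta>0$, and $P(U(x)=0)$ exceeds the critical probability of site percolation on $\mathbb Z^d$.

For $d\ge3$ this holds whenever $\Delta\ge3/2$, because the critical probability is below $1/2$ by [CR85]. It also holds for any given $\Delta>0$ if $d$ is large.

Let $S_j$ be the sphere of radius $j$ in the graph $\mathbb Z^d$, and let
$$R_d:=\sum_{j=1}^\infty\frac1{|S_j|}.$$
Then $R_2=\infty$, whereas $R_d\le R_3=\sum_j(4j^2+2)^{-1}=0.318\ldots<1/3$ for $d\ge3$.

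**Theorem 1.2** *Percolating level set. Fix $d\ge3$ and $\Delta$ satisfying $H$. Let $p=p(n)\ge2$ and $L=L(n)\ge2$ be any sequences, and let $\eta>0$. Then w.h.p. the following holds for all $x\in X_*$.*

*a) $\rho(x)\ge\frac{1-R_d}{1+R_d}-\eta$. Here $\frac{1-R_d}{1+R_d}>\frac12$.*

*b) If $L\le n^\lambda$ for a fixed $\lambda<1$, then $\rho(x)\le1-c$, where $c=c(d,\lambda)>0$.*

*c) If $L=2$, then $|\rho(x)-(1+R_d)^{-1/2}|\le(2p)^{-1/2}+\eta$.*

The number $1+R_d$ is the vertex extremal length between a point of $\mathbb Z^d$ and infinity, in the sense of [HS95]. This follows from Lemma 4.3. So the performance of Best-Wins exhibits the same dichotomy as recurrence and transience of the lattice. For $d=3$, $L=2$ and $p\to\infty$ the limiting fraction is $0.8708\ldots$. Part b) shows that no number of processors repairs the algorithm unless a round is almost as long as the diameter of $X$.

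**Remark 1.3** *The mechanism is the following. To cross a wall towards a lower state, one of the $p$ chains has to climb it. To cross it towards a higher state, all of them have to climb. Concentric walls therefore form a trap whose depth is proportional to the sum of their heights $h_j$. The trap occurs somewhere in $X$ roughly when $\sum_j|S_j|h_j^2<\sigma^2$, and the energy of its center is paid from the same budget. In the plane it is best to spend almost the whole budget on walls.*

**Remark 1.4** *The closest earlier work is [M98], from which we take the model, the transition costs and the observation that Best-Wins can fail. That parallelization may displace the limit is also known for simultaneous spin updates, see [A92] and the recent criteria in [FS26]. Minimal spanning arborescences with independent weights and a prescribed root are studied in [RS24]. Here the weights are dependent, and the object of interest is the best root. We know of no earlier result on the PC algorithm in a random landscape. The graph calculus is that of [FW84]. The resampling in Section 3 is a local modification argument of the kind used in percolation theory, and Section 4.2 uses the classical method of random paths, see [LP16].*

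**Remark 1.5** *The limit $\beta\to\infty$ is always taken before $n\to\infty$. The results concern the current state of the algorithm, and not the best state seen so far. We do not prove a positive lower bound for $d\geq3$ without $H$, nor the convergence of $\rho$ for $d\ge3$ and fixed $p$.*

## 2 Costs of the homogeneous algorithm

We write $|y|$ for the graph distance of $y$ from $0$, and $B_r(x)$, $S_r(x)$ for balls and spheres. The center is omitted when it is $0$. Put $\|f\|_B:=(\sum_{y\in B}f(y)^2)^{1/2}$.

### 2.1 Application of the Matrix-Tree Theorem

Call a site *holding* if it has a neighbor of strictly larger energy. These are the sites at which the Metropolis kernel can stay. A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_l)$ in which every step goes to a neighbor or is a loop at a holding site. It is *radial* if it moves away from a given center at every step, or towards it at every step. Its cost is $s(\gamma):=\sum_i(U(\gamma_{i+1})-U(\gamma_i))^+$. From $(b-a)^+\le b^++a^-$ we get
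$$s(\gamma)\le U(\gamma_0)^-+\sum_{i\ge1}|U(\gamma_i)|.\tag{1}$$

Let $V(x,y)$ be the least cost of a path of length $L$ from $x$ to $y$. If there is such a path, we call $x\to y$ an *arrow* and give it the cost
$$k(x,y):=\frac1p\,V(x,y)+\Big(1-\frac1p\Big)\min\{V(x,z)\mid U(z)\ge U(y)\}.$$
The state $y$ can be selected exactly when one chain ends at $y$ and no chain ends lower. Hence $Q_\beta(x,y)$ is of exact order $\exp(-\beta pk(x,y))$ as $\beta\to\infty$, compare [M98, Section 2.3]. The arrows starting at $x$ and their costs depend only on the restriction of $U$ to $B_L(x)$. The definition gives
$$\min\{V(x,z)\mid U(z)\ge U(y)\}\le k(x,y)\le V(x,y),\tag{2}$$
$$k(x,y)=V(x,y)/p\quad\text{if $x$ is holding and }U(y)\le U(x).\tag{3}$$

A *network* is a finite strongly connected directed graph with nonnegative costs $k$ on its arrows. An $\{x\}$-graph is a spanning tree directed towards $x$, and $M(x)$ denotes the least total cost of an $\{x\}$-graph. Any set of arrows along which every vertex can reach $x$ contains an $\{x\}$-graph. By the Matrix-Tree Theorem [FW84, Chapter 6, Lemma 3.1], $\mu_\beta(x)$ is proportional to the sum over all $\{x\}$-graphs $g$ of $\prod_{(y\to z)\in g}Q_\beta(y,z)$. Therefore
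$$X_*=\{x\in X\mid M(x)=\min M\}.$$

### 2.2 Preparations

The first lemma is standard.

**Lemma 2.1** *Let $x\to y$ be an arrow of a network.*

*a) $M(y)\le M(x)+k(x,y)$.*

*b) If $x\to y$ enters a set $A$, then some arrow $x'\to y'$ leaving $A$ satisfies*
$$M(x')+k(x',y')\le M(x)+k(x,y).$$

**Proof:** Add $x\to y$ to an optimal $\{x\}$-graph. This creates a single cycle, which contains $x\to y$. Deleting any arrow $x'\to y'$ of the cycle leaves an $\{x'\}$-graph. For a), delete the arrow starting at $y$. For b), note that the cycle must also leave $A$. $\square$

**Lemma 2.2** *a) Suppose that a path $\gamma$ from $x$ to $y$ visits a holding site, or that its length is a multiple of $L$. Then a chain of arrows of total cost at most $s(\gamma)$ leads from $x$ to $y$. In particular $M(y)\le M(x)+s(\gamma)$.*

*b) If a closed path $\gamma$ visits a holding site, then a closed chain of arrows of total cost at most $Ls(\gamma)$ passes through all sites of $\gamma$.*

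**Proof:** For a), insert loops until the length is a multiple of $L$, cut the path into pieces of length $L$, and use (2). For b), insert loops until the length is $1$ modulo $L$, run through the path $L$ times, and cut as before. Every site of $\gamma$ is visited at some time divisible by $L$. $\square$

**Lemma 2.3** *Let $U,U'$ be non-constant, bounded by $h$ in absolute value, and equal off one site $x$. Then the corresponding functions satisfy $|M-M'|\le2(L+1)|B_L|\,h$ on $X$.*

**Proof:** Take an optimal $\{w\}$-graph for $U$. Its arrows starting outside $B_L(x)$ are arrows of the same cost for $U'$.

For any other arrow $y\to z$, consider the following path for $U'$. Go from $y$ at constant energy to a site having a neighbor of different energy, step to this neighbor, and return to $y$ the same way. Then follow a shortest path to $z$. This path visits a holding site and costs at most $2h+2hL$.

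Replace $y\to z$ by the chain given by Lemma 2.2 a). Every site can still reach $w$, so $M'(w)\le M(w)+2(L+1)|B_L|h$. The claim follows by symmetry. $\square$

### 2.3 The depth of a pattern

Let $r\ge3L$ and $f:B_r\to\mathbb R$. The *inner network* of $f$ has vertex set $B_{r-L}\cup\{*\}$ and the following arrows.

1. The arrows starting in $B_{r-L}$ are computed from the energy $f$. Those ending outside $B_{r-L}$ are redirected to $*$.
2. There is an arrow of cost $0$ from $*$ to every $y$ with $r-2L<|y|\le r-L$.

Radial paths show that this graph is strongly connected. With $M$ computed in this network and $C_0:=3dL$, define
$$D(f):=M(*)-M(0),\qquad \Psi(f):=D(f)-C_0\sum_{r-2L<|y|\le r}|f(y)|.$$

Two patterns have the same *order type* if they induce the same strict inequalities between sites. The order type determines the paths and the sets $\{z\mid f(z)\ge f(y)\}$. Hence $\Psi$ is positively homogeneous, and it is Lipschitz on each order type. Moreover $\Psi(f)/\|f\|$ is bounded and is a Lipschitz function of $1/p$. The constants in these statements depend only on $d,L,r$.

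If $\Delta>0$, call every $f\ne0$ *admissible*. If $\Delta=0$, call the injective $f$ admissible. Put
$$b_r:=\sup\{\Psi(f)/\|f\|\mid f\text{ admissible}\}.$$

**Proposition 2.4** *Let $r_j:=1+j(L+1)$. For all $p\ge2$ and $r\geq 3L$,*
$$b_r^2\ge1+\frac14\sum_{j\ge0:\ r_j\le r-2L}\frac1{|S_{r_j}|}.$$
*In particular $b_r^2\ge1+1/(8d)$. For $d=2$ we have $b_r\to\infty$ as $r\to\infty$, uniformly in $p$.*

**Proof:** Let $0,\dots,m$ be the indices in the sum. Put $h_j:=1/(2|S_{r_j}|)$, which is nonincreasing in $j$, and let $0<\eta<1$. Choose an injective $f$ as follows.

- $f(0)=-1$.
- On the *wall* $S_{r_j}$, $0\le j\le m$, the values lie in $[h_j,h_j+\eta]$.
- On the remaining sites the values lie in $(-\eta,0)$ and increase strictly with $|y|$.

Let $T_{-1}:=\{0\}$, let $T_j:=\{r_j<|y|<r_{j+1}\}$ for $0\le j<m$, and let $T_m:=\{r_m<|y|\le r-L\}$. Put $w_j:=\min_{T_j}M$. We apply Lemma 2.1 b) to $A=B_{r_j-1}$.

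An arrow $x'\to y'$ leaving $A$ starts in $T_{j-1}$. Every $z$ with $f(z)\ge f(y')$ lies on a wall or outside $A$. A path from $x'$ to such a $z$ therefore visits a wall of index at most $j$. By (2), $k(x',y')\ge h_j+1_{\{j=0\}}$.

Next take a minimizer of $M$ in $T_j$ and walk radially inwards to a site $x\in S_{r_j+1}$. This costs nothing and $x$ is holding, so $M(x)\le w_j$. After $L-2$ loops at $x$ we can cross the wall to a site $y\in A$ with $f(y)<f(x)$. By (3), $k(x,y)\le(h_j+2\eta)/p\le h_j/2+\eta$. Lemma 2.1 b) now gives
$$w_j\ge w_{j-1}+1_{\{j=0\}}+h_j/2-\eta .$$

The arrows from $*$ lead into $T_m$ at cost $0$, so $M(*)\ge w_m$. Summing over $j$ and letting $\eta\to0$, we obtain
$$b_r\ge\frac{1+\frac12\sum_jh_j}{(1+\sum_j|S_{r_j}|h_j^2)^{1/2}}=\Big(1+\frac14\sum_j\frac1{|S_{r_j}|}\Big)^{1/2}.$$
Finally $|S_1|=2d$, and $|S_j|=4j$ for $d=2$. $\square$

## 3 No convergence to the global minima

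In this section $L$ is fixed, and all error terms are uniform in $p$. We have no control of the fluctuations of $M$ over long distances. Instead we condition on the landscape outside a ball and compare two ways of filling the ball.

### 3.1 Separating a ball from its complement

Fix $r\ge3L$ and $x\in X$, and let $n$ be large. Starting at $x+(r+1)e_1$, walk in direction $e_1$ until the energy changes for the first time. Let $J$ be the absolute value of this change. Put $J=\infty$ if there is no change within $\sigma^3$ steps. Define
$$N_r(x):=J+\sum_{r-2L<|y-x|\le r+2L}|U(y)|,$$
and let $\Psi_x$ be the value of $\Psi$ at the restriction of $U$ to $B_r(x)$.

**Lemma 3.1** *There is a function $\tau\in\mathbb R\cup\{\infty\}$ of the energies outside $B_r(x)$ such that, for every non-constant $U:X\to\mathbb R$:*

*a) if $\Psi_x>\tau$, then $X_*\subseteq B_{r+L}(x)$;*

*b) $\tau\le\Psi_x+2C_0N_r(x)+M(x)-\min M$.*

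**Proof:** Let $x=0$. If $J=\infty$, take $\tau=\infty$. Assume from now on that $J<\infty$.

Let $Z:=\{r-L<|y|\le r+L\}$. Define the *outer network* on $(X\setminus B_{r+L})\cup\{*\}$ as follows. Keep the arrows starting outside $B_{r+L}$, and redirect those ending in $Z$ to $*$. Add arrows of cost $0$ from $*$ to all $y$ with $r+L<|y|\le r+2L$. This graph is strongly connected and depends only on the energies outside $B_r$.

Glue the inner and the outer network at $*$. Denote the functions $M$ of the inner, outer and glued networks by $M_I$, $M_O$ and $\widetilde M$. Since $*$ is a cut vertex, $\widetilde M(0)=M_I(0)+M_O(*)$, and $\widetilde M(y)=M_I(*)+M_O(y)$ for $y\notin B_{r+L}$. Hence
$$\widetilde M(0)-\min_{y\notin B_{r+L}}\widetilde M(y)=t-D,\qquad t:=M_O(*)-\min_{y\notin B_{r+L}}M_O(y),\tag{4}$$
where $D$ is the depth of the restriction of $U$ to $B_r$. We claim that
$$\widetilde M(y)\le M(y)\le\widetilde M(y)+C_0N_r(0)\qquad\text{for }y\notin Z.\tag{5}$$

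For the first inequality, identify all sites of $Z$ with $*$ in an optimal $\{y\}$-graph. Each arrow becomes a loop or an arrow of the glued network of no greater cost, and every vertex can still reach $y$.

For the second inequality, note that $Z$ is connected. Indeed, since $d\ge 2$, a unit of distance can be moved from one coordinate to another within two consecutive spheres. Walk around a spanning tree of $Z$, and add the excursion that defines $J$, there and back. This closed path visits a holding site and costs at most $2d\sum_Z|U|+J$. By Lemma 2.2 b), a closed chain of arrows of cost at most $2dLN_r(0)$ passes through all of $Z$.

Now take an optimal $\{y\}$-graph of the glued network, and restore the endpoints of the arrows leading to $*$. Replace its one arrow $*\to v$ by an arrow from $Z$ to $v$ along a radial path of length $L$. By (1) this arrow costs at most $N_r(0)$. After adding the closed chain, every site can reach $y$. This proves (5).

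By (4) and (5),
$$\Big|M(0)-\min_{y\notin B_{r+L}}M(y)-(t-D)\Big|\le C_0N_r(0).\tag{6}$$
Put $\tau:=t+C_0\big(J+\sum_{r<|y|\le r+2L}|U(y)|\big)$, so that $\tau-\Psi_0=t-D+C_0N_r(0)$. Both assertions follow from (6). $\square$

### 3.2 Gaussian estimates

Note that $|X|=e^{\sigma^2/2}$ and $|U(y)-\xi_y|\le\Delta/2$. For a set $B$ of fixed size we have, uniformly for $a\geq 0$ in bounded sets,
$$P(\|U\|_B\ge a\sigma)\le\exp\big(-(a^2+o(1))\sigma^2/2\big).\tag{7}$$
A given segment of $\lfloor\sigma^3\rfloor$ sites has constant energy with probability $o(1/|X|)$. So for fixed $r$, w.h.p. $J<\infty$ for all $x$.

**Lemma 3.2** *For fixed $r$, uniformly in $p$ and for $a\ge0$ in bounded sets,*
$$P(\Psi_x>a\sigma)\ge\exp\big(-(a^2/b_r^2+o(1))\sigma^2/2\big).$$

**Proof:** Let $0<\eta<1/2$. By the Lipschitz dependence on $1/p$, there are finitely many admissible patterns of norm one such that for every $p$ one of them, say $f$, satisfies $\Psi(f)\ge b_r-\eta$. Put $\alpha:=(a+\eta)/(b_r-\eta)$. This number is bounded away from $0$ and $\infty$.

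For $\Delta=0$, require $|U(x+y)-\alpha\sigma f(y)|\le1$ for all $y\in B_r$. For $\Delta>0$, require that $U(x+y)$ be the rounded value of $\alpha\sigma f(y)$. This event has probability $\exp(-\alpha^2\sigma^2/2+O(\sigma))$.

For large $n$ the event forces $U$ to have the order type of $f$ on the ball. Hence $\Psi_x=\alpha\sigma\Psi(f)+O(1)>a\sigma$. Let $\eta\to0$. $\square$

Let $\mathcal F$ be the $\sigma$-field of the energies outside $B_r(x)$. The variable $\tau$ is $\mathcal F$-measurable, and $\Psi_x$ is independent of $\mathcal F$. Put $\Lambda_r(x):=\{X_*\subseteq B_{r+L}(x)\}$. Lemmas 3.1 a) and 3.2 give
$$P(\Lambda_r(x)\mid\mathcal F)\ge\exp\big(-(a^2/b_r^2+o(1))\sigma^2/2\big)\quad\text{on }\{\tau\le a\sigma\},\tag{8}$$
for every bounded $\mathcal F$-measurable $a\geq 0$. On the other hand, $X_*$ is not empty, so
$$\sum_{x\in X}P(\Lambda_r(x))\le|B_{r+L}|.\tag{9}$$

### 3.3 Proof of Theorem 1.1 a)

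Take $r=3L$ and a small $\varepsilon>0$. Let $G$ be the event that the following three conditions hold.

1. $|U|\le(1+\varepsilon)\sigma$ everywhere.
2. $J<\infty$ for all $x$.
3. No two distinct sites $x,y$ within distance $\sigma^4$ have $|U(x)|\ge(1-\varepsilon)\sigma$ and $|U(y)|\ge2\sqrt\varepsilon\,\sigma$.

Since $(1-\varepsilon)^2+4\varepsilon>1$, a union bound shows that $G$ holds w.h.p. Put
$$A(x):=G\cap\{x\in X_*,\ \rho(x)\ge1-\varepsilon\}.$$

On $A(x)$ we have $N_r(x)\le(4+2|B_{5L}|)\sqrt\varepsilon\,\sigma$. A radial path of length $3L$ leads from the center to $*$ in the inner network. By Lemma 2.1 a) and (1), it follows that $\Psi_x\le D\le(1+\varepsilon)\sigma+6L\sqrt\varepsilon\,\sigma$. Lemma 3.1 b) therefore shows that $\tau\le a\sigma$ on $A(x)$, where $a:=1+C\sqrt\varepsilon$ and $C=C(d,L)$.

By Proposition 2.4 we can choose $\varepsilon=\varepsilon(d,L)$ such that $(1-\varepsilon)^2-a^2/b_r^2\ge\varepsilon$ for all $p$. By (7),
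$$P(A(x)\mid\mathcal F)\le 1_{\{\tau\le a\sigma\}}\exp\big(-((1-\varepsilon)^2+o(1))\sigma^2/2\big).$$
Comparison with (8) gives $P(A(x))\le e^{-\varepsilon\sigma^2/3}P(\Lambda_r(x))$ for large $n$. By (9), $\sum_xP(A(x))\to0$. $\square$

### 3.4 Proof of Theorem 1.1 b)

Let $d=2$ and $\varepsilon>0$, and put $C_1:=88LC_0+8(L+1)|B_L|$. By Proposition 2.4 there is $K\ge3L$ such that
$$6C_1/b_r+C_1^2/b_r^2\le\varepsilon^2/2\qquad\text{for all }r>K\text{ and all }p.\tag{10}$$
Let $G$ be the event that $\|U\|_{B_{3K}(x)}\le2\sigma$ and $J<\infty$ for all $x\in X$ and all $r\in(K,2K]$. It holds w.h.p., and it implies $|U|\le2\sigma$ and $J\le4\sigma$.

Since $|B_{3K}|\le25K^2$, the Cauchy–Schwarz inequality gives $\sum_{B_{3K}(x)}|U|\le10K\sigma$ on $G$. Each site lies in at most $4L$ of the rings $\{r-2L<|y-x|\le r+2L\}$. Hence on $G$ there is, for every $x$, some $r\in(K,2K]$ with $N_r(x)\le44L\sigma$. So it suffices to show, for each of these finitely many $r$, that $\sum_xP(A(x))\to0$, where now
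$$A(x):=G\cap\{x\in X_*,\ |\rho(x)|\ge\varepsilon,\ N_r(x)\le44L\sigma\}.$$

Suppose that $A(x)$ occurs. Let $U'$ be obtained from $U$ by replacing $U(x)$ with a number in $(0,1)$ that is not a value of $U$. This changes neither $\tau$ nor $N_r(x)$, and the restriction of $U'$ to $B_r(x)$ is almost surely admissible. Lemma 2.3 gives $M'(x)-\min M'\le8(L+1)|B_L|\sigma$. Lemma 3.1 b), applied to $U'$, then yields
$$\tau\le b_r\big(\|U\|_{B_r(x)\setminus\{x\}}+1\big)+C_1\sigma .$$
With the $\mathcal F$-measurable variable $a:=(\tau/\sigma-C_1)^+$, we conclude that on $A(x)$
$$a\le3b_r,\qquad \|U\|_{B_r(x)\setminus\{x\}}\ge a\sigma/b_r-1,\qquad |U(x)|\ge\varepsilon\sigma .$$
The last two conditions concern disjoint sets of sites. By (7),
$$P(A(x)\mid\mathcal F)\le1_{\{a\le3b_r\}}\exp\big(-(\varepsilon^2+a^2/b_r^2+o(1))\sigma^2/2\big).$$
On $\{a\le3b_r\}$ we have $\tau\le(a+C_1)\sigma$, so (8) gives
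$$P(\Lambda_r(x)\mid\mathcal F)\ge\exp\big(-((a+C_1)^2/b_r^2+o(1))\sigma^2/2\big).$$
On the same event, (10) shows that $((a+C_1)^2-a^2)/b_r^2\le\varepsilon^2/2$. Thus $P(A(x))\le e^{-\varepsilon^2\sigma^2/5}P(\Lambda_r(x))$ for large $n$, and (9) completes the proof. $\square$

## 4 Dimension three and higher

Let $d\ge3$ and assume $H$. The percolating level set will serve as a common reference level for $M$.

### 4.1 The plateau

Let $\theta>0$ be the density of the infinite cluster of site percolation with parameter $P(U(x)=0)$. We use the following result of Penrose and Pisztora [PP96]. There is $c>0$ such that, for all large $\ell$, with probability at least $1-\exp(-c\ell^{d-1})$ the configuration in a cube of side $\ell$ has exactly one cluster with at least $\theta\ell^d/4$ sites, and this cluster has at least $3\theta\ell^d/4$ sites.

**Lemma 4.1** *There are odd integers $\ell=\ell(n)$ of order $\sigma$ such that w.h.p. some cluster $\mathcal P$ of $\{U=0\}$ contains a holding site and at least a fraction $\theta/2$ of every cube of side $\ell$.*

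**Proof:** Since $d-1\ge2$, we can choose $\ell$ of order $\sigma$ with $c\ell^{d-1}\ge\sigma^2$. Then w.h.p. the quoted event holds in all cubes of side $\ell$ or $\ell+1$. Two cubes of side $\ell$ that differ by a unit shift lie in one cube of side $\ell+1$. By uniqueness in that cube, their large clusters are connected. So all large clusters belong to one cluster $\mathcal P$.

This cluster meets at least $\theta n^{d-1}/2$ lines in direction $e_1$, and w.h.p. $U$ vanishes identically on none of them. So $\mathcal P$ has at least that many neighbors with $U\ne0$. Given the set $\{U=0\}$, their signs are independent and fair. Hence w.h.p. one of them is positive. $\square$

We work on this event. By Lemma 2.2 a), $M$ takes a constant value $M_0$ on $\mathcal P$. Put $T(x):=M_0-M(x)$, so that $X_*$ is the set of maximizers of $T$.

Let $\kappa(y)$ be the minimum of $\sum_{i\ge0}|U(\gamma_i)|$ over all paths from $y$ to $\mathcal P$. Such a path can be prolonged inside $\mathcal P$ to a holding site at no cost. Lemma 2.2 a) and (1) therefore give
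$$T(x)\le s(\gamma)\ \text{ for every path $\gamma$ from $x$ to }\mathcal P,\qquad M(y)\le M_0+\kappa(y).\tag{11}$$

**Lemma 4.2** *Let $\eta>0$. For every sufficiently large fixed $K$, w.h.p.*
$$\frac1{|S_K|}\sum_{y\in S_K(x)}\kappa(y)\le\eta\sigma\qquad\text{for all }x\in X.$$

**Proof:** Choose $\Delta'<\Delta/2$ such that the sites with $|\xi_v|\le\Delta'$ are still supercritical. Choose $c_1$ such that $|U(v)|\le g_v:=c_1(|\xi_v|-\Delta')^+$. On $\mathbb Z^d$, let $G_w(y,z)$ be the least sum of the weights $g_v$ along a nearest neighbor path from $y$ to $z$ that stays within distance $w$ of the segment $[y,z]$.

We first show that for every $\delta>0$ there is $w<\infty$ with
$$E\,G_w(y,z)\le\delta|y-z|+w\qquad\text{for all }y,z.\tag{12}$$
The infinite cluster of $\{g=0\}$ is unique [AKN87]. So $G_\infty(0,me_1)$ is at most the sum of the passage times from the two endpoints to this cluster, and $G_\infty(0,me_1)/m\to0$ in probability. These ratios are dominated by averages of the $g_v$ along the segment, so they are uniformly integrable. By monotone convergence there are $m$ and $w'$ with $E\,G_{w'}(0,me_1)\le\delta m$.

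Now approximate $[y,z]$ by a path in $y+m\mathbb Z^d$ with at most $|y-z|/m$ steps, followed by at most $dm$ unit steps. Replacing each long step by a path that is optimal for $G_{w'}$ proves (12).

Let $\Gamma$ be the centered cube of side $\ell$. Let $F_x$ be the average of $G_w(y,y+v)$ over $y\in S_K(x)$ and $v\in\Gamma$. It involves only sites within distance $O(\sigma)$ of $x$, so it can be read on the torus. For each $y$, at least a fraction $\theta/2$ of the sites $y+v$ lie in $\mathcal P$. Hence the average in the lemma is at most $2F_x/\theta$. Choose $\delta$, and with it $w$, such that (12) gives $EF_x\le\theta\eta\sigma/4$ for large $n$.

If a site $z\neq y$ is within distance $w$ of $[y,y+v]$, then $|z-y|=O(\ell)$ and $v$ lies within distance $O(\ell/|z-y|)$ of the line spanned by $z-y$. So the fraction of such $v\in\Gamma$ is at most
$$\phi(z-y):=C(1+|z-y|)^{1-d},\qquad C=C(d,w).$$
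Let $u_K$ be the uniform distribution on $S_K$. Optimal paths can be taken self-avoiding, so
$$|F_x(\xi)-F_x(\xi')|\le c_1\sum_z(\phi*u_K)(z-x)\,|\xi_z-\xi_z'|\le c_1\|\phi*u_K\|_2\,\|\xi-\xi'\|_2 .$$

Since $d\ge3$, the function $\phi$ is square summable. We have $\|u_K\|_2\to0$, and convolution with $u_K$ is a contraction for $\|\cdot\|_2$. Approximating $\phi$ by finitely supported functions shows that $\|\phi*u_K\|_2\to0$ as $K\to\infty$.

A function of independent standard Gaussian variables with Lipschitz constant $A$ exceeds its mean by $t$ with probability at most $\exp(-t^2/2A^2)$. For large $K$ this gives $P(F_x>\theta\eta\sigma/2)\le e^{-\sigma^2}=|X|^{-2}$. Now sum over $x$. $\square$

### 4.2 An upper bound for the depth

The next lemma is a case of the product theorem of Harper [H74] and Hsieh and Kleitman [HK73]. We include the short proof.

**Lemma 4.3** *There is a random radial path $(\gamma_j)_{j\ge0}$ in $\mathbb Z^d$ such that $\gamma_j$ is uniform on $S_j$ for every $j$.*

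**Proof:** In dimension one, choose a direction at random. For the induction step let $(a_i)=(1,2,2,\dots)$ and $(c_i)$ be the sphere sizes of $\mathbb Z$ and $\mathbb Z^{d-1}$. Both sequences are log-concave, because convolution preserves log-concavity.

Let $I_j$ have the law proportional to $a_ic_{j-i}$ on $\{0,\dots,j\}$. The ratio $c_{j+1-i}/c_{j-i}$ is nondecreasing in $i$, so $I_{j+1}$ is stochastically larger than $I_j$. In the same way $j+1-I_{j+1}$ is stochastically larger than $j-I_j$. If all $I_j$ are realized as quantiles of one uniform variable, then $I_{j+1}-I_j\in\{0,1\}$.

Take paths $\gamma'$ in $\mathbb Z$ and $\gamma''$ in $\mathbb Z^{d-1}$ with the required property, independent of each other and of $(I_j)$. Put $\gamma_j:=(\gamma'_{I_j},\gamma''_{j-I_j})$. $\square$

Define $\varphi(t):=t^++\sqrt{R_d\,(1-t^2)^+}$.

**Proposition 4.4** *Let $\eta>0$. W.h.p., for all $p$, $L$ and $x\in X$,*
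$$T(x)\le(\varphi(\rho(x))+\eta)\,\sigma .$$

**Proof:** Take $K$ as in Lemma 4.2. Follow the path of Lemma 4.3 from $x$ to $S_K(x)$, and continue along a path that is optimal for $\kappa$. Apply (1) and (11), and average over the random path. By the Cauchy–Schwarz inequality,
$$T(x)\le U(x)^-+\sum_{j=1}^{K-1}\frac1{|S_j|}\sum_{y\in S_j(x)}|U(y)|+\eta\sigma\le U(x)^-+\sqrt{R_d}\,\|U\|_{B_K(x)\setminus\{x\}}+\eta\sigma .$$
By (7), w.h.p. $\|U\|_{B_K(x)}^2\le(1+\eta^2)\sigma^2$ for all $x$. Hence the last norm is at most $\big(\sqrt{(1-\rho(x)^2)^+}+\eta\big)\sigma$. This proves the claim with $2\eta$ in place of $\eta$. $\square$

### 4.3 Lower bounds for the depth

**Proposition 4.5** *Let $\eta>0$, $p\ge2$ and $L\ge2$. W.h.p.:*

*a) $\max T\ge(1-\eta)\sigma$;*

*b) if $L\le n^\lambda$ with $\lambda<1$, then $\max T\ge(1+c')\sigma$, where $c'=c'(d,\lambda)>0$;*

*c) if $L=2$, then $\max T\ge\Big(\dfrac{1+(1-1/p)R_d}{\sqrt{1+R_d}}-\eta\Big)\sigma$.*

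**Proof:** It suffices to prove a) and c) with a fixed multiple of $\eta$. Take $K$ large enough for Lemma 4.2.

a) We have $\min U/\sigma\to-1$. Together with (7), this shows that w.h.p. every global minimum $x$ satisfies $U(x)\le-(1-\eta)\sigma$ and $\sum_{B_K(x)\setminus\{x\}}|U|\le\eta\sigma$. By Lemma 4.2, such an $x$ has a neighbor $y$ with $\kappa(y)\le2\eta\sigma$. The arrow $y\to x$ enters $X_{\min}$ and costs $0$.

If an arrow $x'\to y'$ leaves $X_{\min}$, then every $z$ with $U(z)\ge U(y')$ differs from $x'$. A path from $x'$ to $z$ must climb to a neighbor of $x'$, so $k(x',y')\ge(1-2\eta)\sigma$ by (2). Lemma 2.1 b) and (11) give $T(x')\ge(1-4\eta)\sigma$ for some $x'$.

For b) and c) we locate suitable patterns. Let $f$ be supported in $B_m$ with $\|f\|<1$, and let $K>m+1$. Call $x$ a *copy* of $f$ if $U(x+y)$ is the rounded value of $\sigma f(y)$ for all $y\in B_K$. Fix a family of disjoint balls of radius $K$ whose number is of order $|X|$. The number of copies among their centers is binomial with mean $|X|^{1-\|f\|^2+o(1)}\to\infty$. So w.h.p. there are copies.

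Around a copy, $U$ vanishes at distances $m+1,\dots,K$. By Lemma 4.2 and (11), every copy $x$ has a site
$$y\in S_{m+1}(x)\quad\text{with}\quad M(y)\le M_0+\eta\sigma.\tag{13}$$

b) Put $u=1-\delta$ and $h=3\delta$, with $\delta>0$ so small that $u^2>\lambda$ and $u^2+2dh^2<1$. Let $f(0)=-u$, let $f=h$ on $S_1$, and let $m=1$.

Given that $x$ is a copy, the probability that another site within distance $n^\lambda$ has energy at most $U(x)$ is at most $n^{d(\lambda-u^2)+o(1)}\to0$. By Markov's inequality, w.h.p. some copy $x$ has no such site. Then every arrow leaving $\{x\}$ costs at least $(u+h)\sigma-O(1)$, by (2).

The site $y$ in (13) is holding, so (3) gives $k(y,x)\le h\sigma/2+O(1)$. Lemma 2.1 b) yields
$$T(x)\ge(1+\delta/2-\eta)\sigma-O(1).$$
Take $\eta=\delta/8$ and $c'=\delta/4$.

c) Let $m$ be odd and $0<a<(1+R_d)^{-1/2}$. Put $f=(-1)^{j+1}a/|S_j|$ on $S_j$ for $0\le j\le m$. Then $\|f\|<1$. Translate a copy to $0$, and let $h_j$ be the value of $|U|$ on $S_j$. For large $n$ we have $h_0>\dots>h_m>h_{m+1}=0$. The even spheres consist of holding sites. The odd spheres up to radius $m$ contain no holding site.

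Fix an even $j<m$, and let $x'\to y'$ leave $B_j$. We claim that $k(x',y')\ge h_j+h_{j+1}$. There are two cases.

- If $x'\in S_j$, then $U(y')>U(x')$. A path from $x'$ to a site at least as high as $y'$ must step up to $S_{j\pm1}$.
- If $x'\in S_{j-1}$, then $y'\in S_{j+1}$ and $U(y')>0$. A path of length $2$ from $x'$ to a site of positive energy descends to $S_j$ or $S_{j-2}$ and then climbs to an adjacent sphere.

In both cases the path costs at least $h_j+h_{j+1}$, and the claim follows from (2).

Conversely, every site of $S_{j+1}$ has an arrow of cost $0$ into $B_j$. By (3), every site of $S_{j+2}$ has an arrow into $B_j$ of cost at most $(h_{j+1}+h_{j+2})/p$. Let $w_j$ be the minimum of $M$ over $S_{j-1}\cup S_j$, with $w_0=M(0)$. Lemma 2.1 b) gives
$$w_{j+2}\ge w_j+h_j+h_{j+1}-(h_{j+1}+h_{j+2})/p .$$
Summing over $j=0,2,\dots,m-1$ and using (13), we obtain
$$T(0)\ge h_0+\Big(1-\frac1p\Big)\sum_{j=1}^mh_j-\eta\sigma=a\sigma\Big(1+\Big(1-\frac1p\Big)\sum_{j=1}^m\frac1{|S_j|}\Big)-\eta\sigma-O(1).$$
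Choose $m$ large and $a$ close to $(1+R_d)^{-1/2}$. $\square$

### 4.4 Proof of Theorem 1.2

Let $x\in X_*$ and $\rho=\rho(x)$. The error terms below tend to zero in probability, uniformly in $x$. We have $|\rho|\le1+o(1)$, and Proposition 4.4 gives
$$\varphi(\rho)\ge\max T/\sigma-o(1).$$

On $[-1,1]$ the continuous function $\varphi$ is at least $1$ exactly on the interval $[\frac{1-R_d}{1+R_d},1]$. So a) follows from Proposition 4.5 a). Since $\varphi(1)=1$, part b) follows from Proposition 4.5 b).

Let $L=2$. By a) and b), w.h.p. $0<\rho<1$. Consider the unit vectors
$$v:=\big(\rho,\sqrt{1-\rho^2}\big),\qquad v_0:=(1+R_d)^{-1/2}\big(1,\sqrt{R_d}\big).$$
By Proposition 4.5 c),
$$\langle v,v_0\rangle=\frac{\varphi(\rho)}{\sqrt{1+R_d}}\ge1-\frac{R_d}{p(1+R_d)}-o(1).$$
Since $R_d<1/3$, this gives $\|v-v_0\|_2^2\le1/(2p)+o(1)$. Comparing the first coordinates proves c). $\square$

## References

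[A92] R. Azencott (ed.), *Simulated Annealing: Parallelization Techniques*, Wiley (1992).

[AKN87] M. Aizenman, H. Kesten, C.M. Newman, *Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation*, Comm. Math. Phys. **111**, 505-531 (1987).

[C99] O. Catoni, *Simulated annealing algorithms and Markov chains with rare transitions*, Séminaire de Probabilités **33**, 69-119 (1999).

[CR85] M. Campanino, L. Russo, *An upper bound on the critical percolation probability for the three-dimensional cubic lattice*, Ann. Probab. **13**, 478-491 (1985).

[FS26] B.H. Fukushima-Kimura, A. Sakai, *Ground-state search MCMC methods incorporating parallel trials*, arXiv:2612.44543 (2026).

[FW84] M.I. Freidlin, A.D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer (1984).

[H74] L.H. Harper, *The morphology of partially ordered sets*, J. Combin. Theory Ser. A **17**, 44-58 (1974).

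[HK73] W.N. Hsieh, D.J. Kleitman, *Normalized matching in direct products of partial orders*, Stud. Appl. Math. **52**, 285-289 (1973).

[HS95] Z.-X. He, O. Schramm, *Hyperbolic and parabolic packings*, Discrete Comput. Geom. **14**, 123-149 (1995).

[LP16] R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge University Press (2016).

[M98] C. Meise, *On the convergence of parallel simulated annealing*, Stochastic Process. Appl. **76**, 99-115 (1998).

[PP96] M.D. Penrose, A. Pisztora, *Large deviations for discrete and continuous percolation*, Adv. Appl. Probab. **28**, 29-52 (1996).

[RS24] G. Ray, A. Sen, *Minimal spanning arborescence*, arXiv:2401.13238 (2024).

[T96] A. Trouvé, *Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms*, Ann. Inst. H. Poincaré Probab. Statist. **32**, 299-348 (1996).
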